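# Sharp Entropy Bounds for the Solution Sets of Completely Generalized Quasivariational Inequalities with Compact-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Ume and Kang proved that a completely generalized quasivariational inequality in a Hilbert space is solvable when a certain constant $\theta$ is less than one. We determine how large the solution set can be when the three multivalued mappings $B,C,D$ of the problem have compact values. If the values have joint box dimension at most $d$, uniformly in the argument, the $\varepsilon$-entropy of the solution set is at most $(d+o(1))\log^2(1/\varepsilon)/(2\log(1/\theta))$. Examples in $\ell^2$ attain this bound for all $\theta\in(0,1)$ and $d\ge0$, and their solution sets have infinite Hausdorff dimension even when $d=0$. If the values have entropy at most $(1+o(1))\varepsilon^{-a}$, uniformly in the argument, the solution set has entropy $O(\varepsilon^{-a})$. We find the worst possible constant up to a factor depending only on $a$. Its dependence on $1-\theta$ changes at $a=2$.

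**AMS Subject Classification:** 47J20, 49J40, 47H10, 41A46

**Key Words:** completely generalized quasivariational inequality, multivalued contraction, solution set, metric entropy, chaining

## 1. Introduction

Liu-Ume-Kang [9] combined the projection method with Nadler's selection argument [10] to solve a quasivariational inequality containing three multivalued mappings $B,C,D$. For single-valued data, smallness conditions of this type also give uniqueness; see Nesterov-Scrimali [11] and, for sharpness, Wachsmuth [16]. For multivalued data uniqueness fails. The natural way to strengthen the conclusion of [9] is then to show that the solution set is small whenever the values of $B,C,D$ are small.

Schirmer [14] asked which properties pass from the values of a multivalued contraction to its fixed point set. Ricceri [12] showed that closed convex values give an absolute retract. Compact values give a compact set (Saint Raymond [13]), and finite values give a finite set; see Banakh-Novosad [1, Theorem 1] for both statements. These qualitative theorems are the closest earlier results known to us. Quantitative bounds exist for other objects: self-similar sets (Hutchinson [6]), attractors with a smoothing property (Efendiev-Miranville-Zelik [4]), and attractors of evolution inclusions (Kasyanov [8]).

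In this paper we give sharp quantitative forms of the compactness theorem, in terms of the contraction constant $\theta$ of [9]. Theorem 3.1 shows that finite dimension does not pass to the solution set, however small $\theta>0$ is, and gives the exact bound that holds instead. Theorem 3.2 shows that a uniform entropy bound $\varepsilon^{-a}$ does pass to the solution set. As $\theta\to1$, the worst-case loss is a factor of order
$$(1-\theta)^{-1-a/2}\ \ (a<2),\qquad (1-\theta)^{-2}\log^2\frac1{1-\theta}\ \ (a=2),\qquad (1-\theta)^{-a}\ \ (a>2).$$

The upper bound in Theorem 3.1 comes from the usual iteration of coverings, as in [4] and [6], and the point is that it is attained. In Theorem 3.2 that iteration gives only $(1-\theta)^{-1-a}$. We improve it by combining Dudley's chaining [3] with a greedy descent in the spirit of Jones [7]. The examples are built on orthogonal trees, which are familiar from the theory of Gaussian processes [15]. The exponent $2$ is also critical for the entropy of convex hulls; see Carl-Kyrezi-Pajor [2] and Gao [5].

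## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $P_Z$ denote the projection onto a closed convex set $Z$. Let $f\in H$, $g,h,A:H\to H$ and $N:H^3\to H$. Let $B,C,D$ be multivalued mappings on $H$ with nonempty compact values, and let $K$ have nonempty closed convex values. The problem of [9] asks for $u\in H$, $y\in Bu$, $z\in Cu$, $w\in Du$ with $gu\in K(w)$ and
$$\langle hgu-N(Au,y,z)+f,\;v-gu\rangle\ge0\quad\text{for all }v\in K(w).\tag{2.1}$$
We write $\Sigma$ for the set of all $u$ that occur in a solution.

**Definition 2.1.** Let $0<\theta<1$. Problem (2.1) is *$\theta$-admissible* if the following hold with nonnegative constants.

(i) The mappings $g,h,A$ are Lipschitz with constants $p,q,\alpha$, and $N$ is Lipschitz in its three arguments with constants $\sigma,\eta,\zeta$.

(ii) The mappings $B,C,D$ are Lipschitz in the Hausdorff metric with constants $\beta,\gamma,\xi$.

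(iii) For all $u,v,y,z\in H$,
$$\langle gu-gv,u-v\rangle\ge\delta\|u-v\|^2,\qquad \|P_{K(u)}z-P_{K(v)}z\|\le\mu\|u-v\|,$$
$$\langle N(Au,y,z)-N(Av,y,z),u-v\rangle\le-\tau\|u-v\|^2 .$$

(iv) For a fixed $\rho>0$ we have $\theta=\theta_0+\rho\eta\beta+\rho\zeta\gamma+\mu\xi$, where
$$\theta_0=2\sqrt{1-2\delta+p^2}+\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}+\rho qp .$$

This $\theta$ is the constant in the proof of [9, Theorem 3.1]. Conditions (3.6)–(3.8) of that theorem serve to ensure $\theta<1$. Throughout, $\kappa=1-\theta$.

**Definition 2.2.** The *entropy* $\mathcal E(X,\varepsilon)$ is the natural logarithm of the least number of closed balls of radius $\varepsilon$, with arbitrary centres, that cover $X$. The *value entropy* of an admissible problem is
$$\varphi(\varepsilon)=\sup_{u\in H}\mathcal E(Bu\times Cu\times Du,\varepsilon),$$
where $H^3$ carries the seminorm $\|(y,z,w)\|_*=\rho\eta\|y\|+\rho\zeta\|z\|+\mu\|w\|$.

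For instance, suppose that $Bu,Cu,Du$ can be covered by $O(\varepsilon^{-d_1})$, $O(\varepsilon^{-d_2})$, $O(\varepsilon^{-d_3})$ balls of radius $\varepsilon$, uniformly in $u$. Then $\varphi(\varepsilon)\le(d_1+d_2+d_3)\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

**Definition 2.3.** A *$\theta$-contraction* is a mapping $T$ from $H$ to its nonempty compact subsets that is $\theta$-Lipschitz in the Hausdorff metric. We put $\operatorname{Fix}T=\{u:u\in Tu\}$.

### Special Cases

Let $T$ be a $\theta$-contraction. Take $g=A=I$, $h=0$, $f=0$ and $\rho=1$, and make one of the following choices:

(a) $N(x,y,z)=y-x$, $B=T$, $C=D\equiv\{0\}$, $K\equiv H$;

(b) $N(x,y,z)=-x$, $B=C\equiv\{0\}$, $D=T$, $K(w)=\{w\}$.

In both cases $\theta_0=0$, the problem is $\theta$-admissible, and
$$\Sigma=\operatorname{Fix}T,\qquad \varphi(\varepsilon)=\sup_u\mathcal E(Tu,\varepsilon).\tag{2.2}$$
These problems satisfy conditions (3.6) and (3.7) of [9], with $(k,j)=(0,\theta)$ and $(\theta,0)$ respectively in the notation used there. Those conditions are strict inequalities, so they persist if zero constants are replaced by small positive ones.

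## 3. Main Results

**Lemma 3.1.** *For every $\theta$-admissible problem there is a $\theta$-contraction $T$ with $\Sigma=\operatorname{Fix}T$ and $\mathcal E(Tu,\varepsilon)\le\varphi(\varepsilon)$ for all $u$ and $\varepsilon$. The set $\Sigma$ is nonempty and bounded, and*
$$\mathcal E(\Sigma,\theta r+t)\le\mathcal E(\Sigma,r)+\varphi(t)\qquad(r,t>0).\tag{3.1}$$

*Proof.* Put
$$G(u;y,z,w)=u-gu+P_{K(w)}[gu-\rho(hgu-N(Au,y,z)+f)]$$
and $Tu=G(u;Bu\times Cu\times Du)$. The variational characterization of the projection gives $\Sigma=\operatorname{Fix}T$. As in [9], expanding squares gives
$$\|u-v-(gu-gv)\|^2\le(1-2\delta+p^2)\|u-v\|^2,$$
$$\|u-v+\rho(N(Au,y,z)-N(Av,y,z))\|^2\le(1-2\rho\tau+\rho^2\sigma^2\alpha^2)\|u-v\|^2 .$$
Since projections are nonexpansive, $G$ is $\theta_0$-Lipschitz in $u$. It is also $1$-Lipschitz in $(y,z,w)$ for $\|\cdot\|_*$. Hence $T$ is a $\theta$-contraction with the stated entropy bound, and $\Sigma\ne\emptyset$ by Nadler's theorem.

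Since $x\in Tx$ for $x\in\Sigma$, we obtain:
$$\text{for }x\in\Sigma\text{ and }v\in H\text{ there is }y\in Tv\text{ with }\|x-y\|\le\theta\|x-v\|.\tag{3.2}$$
Taking $v=0$ gives $\|x\|\le\kappa^{-1}\max_{y\in T0}\|y\|$. Also, the points of $\Sigma$ within $r$ of $v$ lie within $\theta r+t$ of any $t$-net of $Tv$. This proves (3.1). □

The next estimate uses the inner product in an essential way.

**Lemma 3.2.** *Let the problem be $\theta$-admissible, with $\varphi$ finite, and let $r>0$. Put $\varepsilon_j=2^{-j}\sqrt\kappa\,r/8$, and let $J\ge0$ be the least integer with $\varepsilon_J\le\kappa r/64$. Put*
$$m_j=2\varphi(\varepsilon_j)+j+2,\qquad S=\sum_{j=0}^J\varepsilon_j\sqrt{m_j}.$$
*Then*
$$\mathcal E(\Sigma,r/2)\le\mathcal E(\Sigma,r)+\Big(\frac{64S}{\kappa r}\Big)^2+\log2.\tag{3.3}$$

*Proof.* Let $T$ be as in Lemma 3.1, and put $\lambda=\kappa r^2/(64S)$. For each $v\in H$ and $0\le j\le J$, fix an $\varepsilon_j$-net $Y_j(v)$ of $Tv$ with at most $e^{\varphi(\varepsilon_j)}$ points. We allow the following *moves* from $v$:

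- to $(v+y_0)/2$, where $y_0\in Y_0(v)$, at cost $m_0$;
- to $v+\lambda\sqrt{m_j}\,(y_j-y_{j-1})/\|y_j-y_{j-1}\|$, where $1\le j\le J$ and $y_j\in Y_j(v)$, $y_{j-1}\in Y_{j-1}(v)$ are distinct, at cost $m_j$.

There are at most $e^{2\varphi(\varepsilon_j)}$ moves with index $j$. Therefore
$$\sum_{\text{moves from }v}e^{-\text{cost}}\le\sum_{j\ge0}e^{-j-2}<\frac12.\tag{3.4}$$

We claim that if $x\in\Sigma$ and $r/2\le\|x-v\|\le r$, then some move $v\to v'$ satisfies
$$\|x-v'\|^2\le\|x-v\|^2-\lambda^2\cdot\text{cost}.\tag{3.5}$$
Translate so that $v=0$. Take $y$ from (3.2), and choose $y_j\in Y_j(0)$ with $\|y-y_j\|\le\varepsilon_j$. Suppose that for some $j\ge1$ we have $y_j\ne y_{j-1}$ and
$$\langle x,y_j-y_{j-1}\rangle\ge\lambda\sqrt{m_j}\,\|y_j-y_{j-1}\|.$$
Then the corresponding move satisfies (3.5), by expanding the square.

Suppose that there is no such $j$. Since $\|y_j-y_{j-1}\|\le3\varepsilon_j$, telescoping gives
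$$\langle x,y-y_0\rangle\le3\lambda S+r\varepsilon_J\le\kappa r^2/16 .$$
Squaring (3.2) and using $1-\theta^2\ge\kappa$ gives $\langle x,y\rangle\ge\kappa r^2/8+\|y\|^2/2$. Moreover, $\|y_0\|^2\le2\|y\|^2+2\varepsilon_0^2$. Hence
$$\|x-y_0/2\|^2-\|x\|^2=-\langle x,y_0\rangle+\frac{\|y_0\|^2}4\le-\frac{\kappa r^2}8+\frac{\kappa r^2}{16}+\frac{\kappa r^2}{128}\le-\frac{\kappa r^2}{64}.$$
Finally, $S\ge\varepsilon_0\sqrt{m_0}$ gives $\lambda^2m_0\le\kappa r^2/64$. This proves the claim.

Now fix a ball of radius $r$, and let $x\in\Sigma$ lie in it. Starting at the centre, apply moves satisfying (3.5) until the current point is within $r/2$ of $x$. Every move costs at least $2$, so the process stops, and its total cost is at most $r^2/\lambda^2$.

By (3.4), the sum of $e^{-\text{total cost}}$ over all finite sequences of moves from the centre is at most $\sum_{n\ge0}2^{-n}=2$. So at most $2\exp(r^2/\lambda^2)$ sequences have total cost at most $r^2/\lambda^2$. Their endpoints form an $(r/2)$-net for the part of $\Sigma$ in the ball. Since $r/\lambda=64S/(\kappa r)$, we obtain (3.3). □

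Both families of examples use the following construction.

**Construction 3.1.** Let $M_1,M_2,\dots$ be positive integers, and let $b_1,b_2,\dots$ be positive numbers with $\sum b_\ell^2<\infty$. A *branch* is an element $s$ of $\Omega=\prod_{\ell\ge1}\{1,\dots,M_\ell\}$. Its initial segment $s|\ell$ is a *node* of level $\ell$. Index an orthonormal basis $(e_\nu)$ of $H=\ell^2$ by the nodes of level $|\nu|\ge1$, and put
$$x_s=\sum_{\ell\ge1}b_\ell e_{s|\ell},\qquad X=\{x_s:s\in\Omega\}.$$

A *flow* assigns a number $\pi_\nu\ge0$ to every node, so that the root has value $1$ and the value of each node is the sum of the values of its children. A flow is nonincreasing along branches and has sum $1$ on each level.

The vectors $\sum_{|\nu|\ge1}b_{|\nu|}\pi_\nu e_\nu$, where $\pi$ is a flow, form a closed convex set $Z\supset X$. For $u\in H$, let $\pi(u)$ be the flow of $P_Zu$. For every branch $s$ we have $\pi_{s|\ell}(x_s)=1$ for all $\ell$, and
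$$\sum_{\ell\ge1}b_\ell^2\,|\pi_{s|\ell}(u)-\pi_{s|\ell}(v)|^2\le\|u-v\|^2.\tag{3.6}$$

**Lemma 3.3.** *In Construction 3.1,*
$$\mathcal E(X,\varepsilon)\ge\sum_{\ell\le n}\log M_\ell\qquad\text{whenever }\ 2\varepsilon^2<\sum_{\ell\ge n}b_\ell^2.\tag{3.7}$$
*Suppose that functions $\psi_\nu:H\to[0,1]$ satisfy $\psi_{s|\ell}(x_s)=1$ for all $s$ and $\ell\ge1$, and that all the mappings*
$$F_su=\sum_{\ell\ge1}b_\ell\,\psi_{s|\ell}(u)\,e_{s|\ell}$$
*are $\theta$-Lipschitz. Then $Tu=\{F_su:s\in\Omega\}$ defines a $\theta$-contraction with $\operatorname{Fix}T=X$.*

*Proof.* If $s|n\ne s'|n$, then $\|x_s-x_{s'}\|^2\ge2\sum_{\ell\ge n}b_\ell^2$. This gives (3.7).

The mapping $s\mapsto F_su$ is continuous on the compact space $\Omega$, so $Tu$ is compact. Pairing $F_su$ with $F_sv$ shows that $T$ is $\theta$-Lipschitz. Finally, $u\in Tu$ holds exactly when $u$ is fixed by some $F_s$, and the unique fixed point of $F_s$ is $x_s$. □

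We first treat values of finite dimension.

**Theorem 3.1.** *Let $0<\theta<1$ and $d\ge0$, and consider the condition*
$$\limsup_{\varepsilon\to0}\frac{\varphi(\varepsilon)}{\log(1/\varepsilon)}\le d.\tag{3.8}$$

*(i) Every $\theta$-admissible problem satisfying (3.8) has*
$$\limsup_{\varepsilon\to0}\frac{\mathcal E(\Sigma,\varepsilon)}{\log^2(1/\varepsilon)}\le\frac d{2\log(1/\theta)}.$$

*(ii) There is a $\theta$-admissible problem in $\ell^2$ satisfying (3.8) for which this ratio converges to $d/(2\log(1/\theta))$ and $\Sigma$ has infinite Hausdorff dimension.*

*Proof.* (i) Let $\Sigma$ lie in a ball of radius $R>0$. Fix $\omega\in(\theta,1)$ and $d'>d$. Iterating (3.1) gives
$$\mathcal E(\Sigma,\omega^nR)\le\sum_{i=0}^{n-1}\varphi\big((\omega-\theta)\omega^iR\big)\le\frac{d'n^2}2\log\frac1\omega+O(n).$$
Taking the least $n$ with $\omega^nR\le\varepsilon$ bounds the upper limit by $d'/(2\log(1/\omega))$. Now let $\omega\downarrow\theta$ and $d'\downarrow d$.

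(ii) Use Construction 3.1 with $b_\ell=\theta^\ell/\ell$ and $M_\ell=\lceil\ell\,\theta^{-d\ell}\rceil$. Put $\psi_{s|1}=1$ and
$$\psi_{s|(\ell+1)}(u)=\frac1\ell\max\{(\ell+1)\pi_{s|\ell}(u)-1,\;0\}\qquad(\ell\ge1).$$
Since $b_{\ell+1}(\ell+1)/\ell=\theta b_\ell$, inequality (3.6) shows that each $F_s$ is $\theta$-Lipschitz. Lemma 3.3 and (2.2) give a $\theta$-admissible problem with $\Sigma=X$.

Fix $u$. Call the root *active*, and call a node $\nu$ of level $\ell\ge1$ active if $\pi_\nu(u)>1/(\ell+1)$. There are at most $\ell$ active nodes of level $\ell\ge1$.

Given $s$ and $n\ge1$, let $\ell<n$ be maximal such that $s|\ell$ is active. The terms of $F_su$ at levels $\ell+2,\dots,n$ vanish, so the sum of its first $n$ terms is determined by $s|(\ell+1)$. As $s$ varies, this sum therefore takes at most $n^2M_n$ values. The remaining terms have total norm at most $\theta^n$. Hence
$$\varphi(\theta^n)\le\log(n^2M_n)=dn\log(1/\theta)+O(\log n),$$
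and (3.8) follows because $\varphi$ is nonincreasing.

For small $\varepsilon$, let $n$ be maximal with $2\varepsilon<b_n$. Then $n\sim\log(1/\varepsilon)/\log(1/\theta)$, and (3.7) gives
$$\mathcal E(X,\varepsilon)\ge\frac{dn^2}2\log\frac1\theta .$$
Together with (i), this proves the stated limit.

Finally, transfer the uniform product measure from $\Omega$ to $X$. In a subset of $X$ with diameter in $[b_{n+1},b_n)$, all branches share their node of level $n$. Such a subset has measure at most $1/n!$. For every $t>0$ we have $1/n!\le b_{n+1}^t$ for large $n$. Thus every sufficiently small set has measure at most the $t$-th power of its diameter. By the mass distribution principle, $X$ has Hausdorff dimension at least $t$, and $t$ is arbitrary. □

**Remark 3.1.** For $d=0$, every value in the example is covered by $O(\log^3(1/\varepsilon))$ balls of radius $\varepsilon$, uniformly in $u$. Even this assumption, with $\theta$ arbitrarily small, does not make the solution set finite-dimensional.

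We next treat values whose entropy grows like a power of $1/\varepsilon$, as it does for Sobolev balls in $L^2$ of a cube. Define
$$\Lambda_a(\kappa)=\begin{cases}\kappa^{-1-a/2},&0<a<2,\\ \kappa^{-2}\log^2(e/\kappa),&a=2,\\ \kappa^{-a},&a>2.\end{cases}$$

**Theorem 3.2.** *For every $a>0$ there is a constant $\Gamma_a\ge1$, depending only on $a$, with the following properties. Let $0<\theta<1$, and consider the condition*
$$\limsup_{\varepsilon\to0}\varepsilon^a\varphi(\varepsilon)\le1.\tag{3.9}$$

*(i) Every $\theta$-admissible problem satisfying (3.9) has*
$$\limsup_{\varepsilon\to0}\varepsilon^a\mathcal E(\Sigma,\varepsilon)\le\Gamma_a\,\Lambda_a(1-\theta).$$

*(ii) There is a $\theta$-admissible problem in $\ell^2$ satisfying (3.9) with*
$$\liminf_{\varepsilon\to0}\varepsilon^a\mathcal E(\Sigma,\varepsilon)\ge\Gamma_a^{-1}\Lambda_a(1-\theta).$$

*Proof.* The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $a$.

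(i) For small $r$, all the scales in Lemma 3.2 satisfy $\varphi(\varepsilon_j)\le2\varepsilon_j^{-a}$. Hence
$$S\le2\sum_{j=0}^J\varepsilon_j^{1-a/2}+\varepsilon_0\sum_{j\ge0}2^{-j}\sqrt{j+2}.$$
Since $\varepsilon_0=\sqrt\kappa\,r/8$ and $\kappa r/128<\varepsilon_J\le\kappa r/64$, we have
$$\sum_{j=0}^J\varepsilon_j^{1-a/2}\lesssim\begin{cases}(\sqrt\kappa\,r)^{1-a/2},&a<2,\\ \log(e/\kappa),&a=2,\\ (\kappa r)^{1-a/2},&a>2.\end{cases}$$
So (3.3) gives, for all $r$ below some $r_0>0$,
$$\mathcal E(\Sigma,r/2)-\mathcal E(\Sigma,r)\lesssim\Lambda_a(\kappa)r^{-a}+\kappa^{-1}.$$
These entropies are finite by Lemma 3.1. Sum over $r=2\varepsilon,4\varepsilon,\dots$ below $r_0$. The first terms contribute $\lesssim\Lambda_a(\kappa)\varepsilon^{-a}$. For the fixed problem, everything else is $O(\log(1/\varepsilon))$. This proves (i).

(ii) *Step 1: the mappings.* Let $L\ge1$ be an integer, to be chosen later, and put $\omega=e^{-1/L}$. Use Construction 3.1 with
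$$b_\ell=\omega^\ell,\qquad M_\ell=\lfloor\exp(\omega^{-a\ell})\rfloor.$$
Put $W_k=k^{-1/2-1/a}$ for $1\le k\le L$ and $W_k=0$ for $k>L$. The numbers $w_k=W_k-W_{k+1}$ are nonnegative and have sum $1$. With the convention $\pi_{s|i}=1$ for $i\le0$, define
$$\psi_{s|\ell}(u)=\sum_{k=1}^Lw_k\,\pi_{s|(\ell-k)}(u).\tag{3.10}$$
These functions take values in $[0,1]$, and $\psi_{s|\ell}(x_s)=1$. By (3.6) and the triangle inequality, $F_s$ has Lipschitz constant at most
$$\sum_{k=1}^Lw_k\omega^k\le\sum_{k=1}^Lw_k\Big(1-\frac k{2L}\Big)=1-\frac1{2L}\sum_{k=1}^LW_k .$$
Thus Lemma 3.3 applies provided that
$$\sum_{k=1}^Lk^{-1/2-1/a}\ge2\kappa L.\tag{3.11}$$

*Step 2: the entropy of the values.* Put $R=(\sum_{\ell\ge1}\omega^{2\ell})^{1/2}$. Fix $u\in H$ and $0<\varepsilon<R$, and let $n_*$ be the least integer with $\omega^{n_*}R\le\varepsilon$. Call a node $\nu$ *heavy* if $|\nu|\le n_*$ and $\pi_\nu(u)>\varepsilon/R$. The root is heavy, and there are at most $(n_*+1)R/\varepsilon$ heavy nodes.

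Given a branch $s$, let $s|n$ be its last heavy node. In (3.10), replace $\pi_{s|i}(u)$ by zero for all $i>n$. This changes $F_su$ by at most $\varepsilon$. Indeed, if $n<n_*$, each $\psi_{s|\ell}(u)$ changes by at most $\varepsilon/R$. If $n=n_*$, only levels above $n_*$ change, and the total change is at most $\omega^{n_*}R$.

The scalar coefficients of the new vector depend only on $u$ and $s|n$. For $i\ge1$, the coefficient at level $n+i$ is at most $\omega^nW_i$. Put
$$k=\min\{L,\lfloor(\omega^n/\varepsilon)^a\rfloor\},$$
and delete all levels above $n+k$. If $k=L$, the deleted part is zero. Otherwise its squared norm is at most
$$\omega^{2n}\sum_{i\ge k+1}i^{-1-2/a}\le\Big(1+\frac a2\Big)\omega^{2n}(k+1)^{-2/a}\le\Big(1+\frac a2\Big)\varepsilon^2 .$$

The vector that remains is determined by $s|n$ and the next $k$ entries of $s$. For a given heavy node, the number of choices for these entries is at most
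$$\exp\big(k\,\omega^{-a(n+L)}\big)\le\exp(e^a\varepsilon^{-a}).$$
Consequently
$$\mathcal E\big(Tu,(1+\sqrt{1+a/2})\,\varepsilon\big)\le e^a\varepsilon^{-a}+\log\frac{(n_*+1)R}\varepsilon .$$
The last term is $O(\log(1/\varepsilon))$, uniformly in $u$. Hence, with a constant independent of $L$,
$$\limsup_{\varepsilon\to0}\ \varepsilon^a\sup_u\mathcal E(Tu,\varepsilon)\lesssim1.\tag{3.12}$$

*Step 3: the entropy of $X$.* We have $\sum_{\ell\ge n}\omega^{2\ell}\ge L\omega^{2n}/2$ and $\log M_\ell\ge\omega^{-a\ell}/2$. For small $\varepsilon$, the largest $n$ with $2\varepsilon<\sqrt L\,\omega^n$ is at least $L$. Keeping the last $L$ terms in (3.7), we obtain
$$\mathcal E(X,\varepsilon)\ge\frac L2\,\omega^{-a(n+1-L)}\ge\frac12(2e)^{-a}L^{1+a/2}\varepsilon^{-a}.\tag{3.13}$$

*Step 4: the choice of $L$.* Suppose first that $\kappa\le1/6$, and put $t=1/(2\kappa)\ge3$. Take
$$L=\lfloor t\rfloor\ \ (a<2),\qquad L=\lfloor t\log t\rfloor\ \ (a=2),\qquad L=\lfloor t^{2a/(a+2)}\rfloor\ \ (a>2).$$
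In these three cases the sum in (3.11) is at least $1$, at least $\log(L+1)\ge\log t$, and at least $L^{1/2-1/a}$, respectively. Each of these bounds is at least $L/t$, so (3.11) holds. In each case $L^{1+a/2}\gtrsim\Lambda_a(\kappa)$.

If $\kappa>1/6$, then $\Lambda_a(\kappa)\lesssim1$. We take $L=1$ and use the constant mapping $T\equiv X$ instead. It also satisfies (3.12), because $X$ is covered by $M_1\cdots M_n$ balls of radius $e^{-n}$.

For every $\theta$ we now have a $\theta$-contraction satisfying (3.12) and, by (3.13),
$$\liminf_{\varepsilon\to0}\varepsilon^a\mathcal E(\operatorname{Fix}T,\varepsilon)\gtrsim\Lambda_a(\kappa).$$
Replacing $T$ by $u\mapsto cT(u/c)$ preserves the Lipschitz constant and multiplies both limits by $c^a$. A suitable $c>0$, depending only on $a$, makes the left side of (3.12) at most $1$. An application of (2.2) finishes the proof. □

**Remark 3.2.** Algorithm 3.1 of [9] is stationary when started at a solution together with its selections. So $\Sigma$ is exactly the set of its possible limits. Any method that approximates every solution within $\varepsilon$ by a list of points needs at least $\exp\mathcal E(\Sigma,\varepsilon)$ points, and parts (ii) of Theorems 3.1 and 3.2 bound this number from below.

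**Remark 3.3.** By (2.2), both theorems apply to the fixed point set of any compact-valued contraction of a Hilbert space. In that setting they quantify the compactness results of [1] and [13]. The bounds are sharp in terms of $\theta$ and the stated growth of $\varphi$. Each example uses only one multivalued mapping among $B,C,D$, and we do not claim sharpness for every way of distributing the constants among the three.
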